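\documentclass[onecolumn,amsmath,amssymb,prx,aps]{revtex4-2}
\usepackage{braket,amsthm,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary*}{Corollary}

\begin{document}

\title{From detection to postselection in one-dimensional random quantum circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Protocols that probe post-measurement states by processing the measurement record are designed to avoid the exponential cost of reproducing that record. We prove that, for the projected ensembles of noiseless one-dimensional random brickwork circuits, any such protocol can itself be used to reproduce the conditional states. Suppose that a test, acting on the record and on $O(\log n)$ unmeasured qubits at one end of an $n$-qubit chain, separates the conditional states from the maximally mixed state with a circuit-averaged signal $\epsilon$. Let $0<\delta<\epsilon$, and let the depth be polynomially bounded and at least a large constant times $\log(n/\delta)$. We construct a quantum algorithm that calls the test $\poly(n/\delta)$ times and prepares the conditional state of an extensive part of the chain, for a prescribed record on the rest, with average fidelity at least $(\epsilon-\delta)^2$. The input to the circuit is an arbitrary pure state, of which one copy is used. The test may be classical or quantum, and may use the full circuit description. For random circuits of superlogarithmic depth acting on $\ket{0^n}$, three tasks are therefore equivalent at inverse-polynomial advantage or fidelity: detecting structure in the projected ensemble, distinguishing output strings from uniform, and preparing the postselected states. Run backwards, the algorithm prepares the input state with inverse-polynomial fidelity from the test alone. These results are reductions. They use no complexity assumption, and they do not by themselves prove that the three tasks are hard.
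\end{abstract}

\maketitle

\section{Introduction}

Measuring part of a many-body system leaves the remainder in a state that depends on the outcomes. These conditional states have collective properties that are absent from their average. Examples include the entanglement transitions of monitored circuits \cite{Skinner,LiChenFisher} and the emergence of state designs in the projected ensemble of a chaotic system \cite{Cotler,HoChoi,Choi}.

The direct way to study a conditional state is to prepare it again. This requires postselection on the measurement record, at a cost exponential in the length of the record. Much recent work has therefore gone into protocols that use each conditional state once, and correlate it with a prediction computed from its record \cite{GullansHuse,LiZou,GarrattAltman,McGinley}. Such protocols need few experimental runs, and they give information even when the prediction is poor. They suggest that the real task is to decode the record, and that postselection can be set aside \cite{Vasseur}.

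How much easier is it to detect the conditional states than to prepare them? McGinley \cite{McGinley} argued that an observer who cannot simulate the dynamics sees only the average state. He proved this for strategies that are invariant under all relabellings of the outcomes. That condition excludes any observer who uses the circuit to interpret the record, and it leaves open how much of a simulation is needed. A slightly biased guess for one unmeasured qubit already constitutes a detection. On its face, this is far less than the ability to produce a highly entangled state for a specified, exponentially unlikely record.

In this paper we show that, for one-dimensional random circuits of at least logarithmic depth, the first ability implies a version of the second. A test with signal $\epsilon$ can be converted, with polynomial overhead, into an algorithm that prepares many-body conditional states for prescribed records with average fidelity close to $\epsilon^2$. An almost perfect prediction for one qubit thus gives almost perfect postselection, and an inverse-polynomial signal gives inverse-polynomial fidelity. Nothing is assumed about how the test works or about the errors that it makes.

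The idea is to propagate the test backwards through the circuit, averaging over the gates and outcomes that it passes. The resulting operator has only polynomially many large eigenvalues. Its leading eigenspace acts as an error-correcting code, on which the next few outcomes can be forced by amplitude amplification. We then move to the code associated with the next stage, and repeat. Moving between codes can damage the state badly. However, it almost conserves one matrix element, and that matrix element bounds the final fidelity from below.

Earlier computational obstructions concern specially constructed dynamics. Du \emph{et al.}~\cite{Du} proved that estimating nonlinear properties of the ensemble of a known circuit is hard in the worst case, assuming the hardness of learning with errors. Chakraborty \emph{et al.}~\cite{Chakraborty} constructed pseudorandom projected ensembles from circuits with a secret key. Khurana and Tomer \cite{KhuranaTomer} related the hardness of preparing a state from a classical label to one-way puzzles. For known random circuits, Stilck Fran\c{c}a and Garc\'ia-Patr\'on \cite{Franca} showed that a function which distinguishes the output from uniform can be used to fool a sampling benchmark. Their conclusion concerns classical samples. We are not aware of an earlier reduction from detection to postselection for random circuits.

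Our result is a search-to-decision theorem in the spirit of Goldreich and Levin \cite{GL}, and it draws on several known techniques. Steering a state by means of exact verifiers appears in Refs.~\cite{Farhi,Schwarz}. Wang \cite{Wang} applied singular value transformation \cite{GSLW} to postselection, obtaining a quadratic speedup, and observed that an uninformative outcome can be forced deterministically. We use that observation at each step. States can also be synthesized from oracles designed to supply their phases \cite{Irani,Rosenthal}. Here the oracle is not of our choosing, and it may be only weakly correlated with the truth. Our second-moment estimates adapt the domain-wall method of Refs.~\cite{Nahum,Dalzell}.

\section{Summary of main results}

\subsection{Setup}

Consider an open chain with an even number $n$ of qubits, prepared in a pure state $\ket{\psi}$. We apply a brickwork circuit $U$ of depth $h$. Layers are labelled $s=1,\dots,h$, counting \emph{backwards} from the end. The gate $(x,s)$ acts on sites $x,x+1$, and is present when $x\equiv s \pmod 2$. Gates are drawn independently from the Haar measure or from another exact two-qubit unitary 2-design. As usual, we assume that gates are described by polynomially many digits, and can be sampled and applied to inverse-polynomial accuracy at polynomial cost.

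For even $m\le n$, measuring sites $m+1,\dots,n$ in the computational basis gives a record $y$ with probability $p_y$. The conditional state on the first $m$ sites is defined by
\begin{equation}
\sqrt{p_y}\ket{\psi_y}=(I\otimes\bra{y})\,U\ket{\psi}.
\end{equation}
We compare two tasks.

\textit{Detection.---}Keep an even number $b\geq2$ of qubits, and call the record on the other $n-b$ sites $z$. A \emph{test} is a family of traceless Hermitian operators $A(U,z)$ on the kept qubits, with $\|A(U,z)\|\le1$. Its \emph{signal} is
\begin{equation}
\epsilon=\E_U\sum_z p_z\braket{\psi_z|A(U,z)|\psi_z}.
\label{eq:signal}
\end{equation}
This is an estimable property in the sense of Ref.~\cite{McGinley}. It would vanish if every conditional state were replaced by $I/2^b$.

A \emph{call} to the test is one controlled use of a unitary, or of its inverse, that contains $A(U,z)$ as a block when given registers holding $U$ and $z$. A classical program for $A$ provides such a block encoding with overhead $2^{O(b)}$. So does any quantum circuit that accepts or rejects. If its acceptance operator is $E(U,z)$, we can block encode $A=\frac12(E-2^{-b}\Tr[E]\,I)$, since the second term is an average of Pauli conjugates of $E$.

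\textit{Postselection.---}Given $U$ and a record $y\in\{0,1\}^{n-m}$, output an $m$-qubit state $\sigma_{U,y}$. Performance is measured by the average fidelity
\begin{equation}
F_m=\E_U\sum_y p_y\braket{\psi_y|\sigma_{U,y}|\psi_y}.
\end{equation}
This average includes every run of the algorithm, with no conditioning on success. The case to keep in mind is $b=2$ and $m=n/2$.

\subsection{Results and structure of paper}

For an accuracy parameter $0<\delta<1$, write
\begin{equation}
\Lambda=b+\log_2(nh/\delta).
\end{equation}
A cost of $2^{O(\Lambda)}$ is polynomial in $2^b$, $n$, $h$ and $1/\delta$. Below, $c$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
Let $h\ge c\Lambda$, and let $m$ be even with $c\Lambda\le m\le n$. There is a quantum algorithm that takes $U$, a record $y$ and one copy of $\ket\psi$, uses $2^{O(\Lambda)}$ gates and calls to a test, and achieves
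\begin{equation}
F_m\ge(\epsilon-\delta)^2
\end{equation}
for every test and input state whose signal satisfies $\epsilon\ge\delta$.
\end{theorem}

For example, suppose that a simulation predicts a state $\rho^C$ for the first qubit from the other $n-1$ outcomes. Let $P^{QC}$ be its mean overlap with the true conditional state. This is the quantum-classical purity of Ref.~\cite{McGinley}, averaged over circuits. The observable $2\rho^C-I$, controlled on the computational basis of the second qubit, is a test with $b=2$ and $\epsilon=2P^{QC}-1$. Whenever this is at least $\delta$, Theorem~\ref{thm:main} gives
\begin{equation}
F_m\ge(2P^{QC}-1-\delta)^2 .
\end{equation}

The algorithm is linear in its input and can be run backwards. In that direction it needs no copy of the state.

\begin{theorem}\label{thm:back}
Let $h\ge c\Lambda$. There is a quantum algorithm that uses $2^{O(\Lambda)}$ gates and calls to a test, takes no other input, and outputs an $n$-qubit state $\sigma$ with $\braket{\psi|\sigma|\psi}\ge2^{-O(\Lambda)}$ for every $\ket\psi$ whose signal is at least $2\delta$.
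\end{theorem}

For the standard random-circuit experiment we obtain an equivalence that covers collective and adaptive observers. Here an \emph{efficient} observer is a family of polynomial-size quantum circuits. Its \emph{advantage} is a difference of acceptance probabilities, averaged over $U$.

\begin{theorem}\label{thm:equiv}
Let $\ket\psi=\ket{0^n}$, and let $h=\omega(\log n)$ be polynomially bounded. The following statements, each understood for all large even $n$, are equivalent.
\begin{enumerate}
\item[(a)] For some even $b=O(\log n)$, an efficient observer who is given $U$ distinguishes polynomially many samples of $\{(p_z,\ket{\psi_z}\bra{\psi_z})\}$ from samples of $\{(p_z,I/2^b)\}$ with inverse-polynomial advantage.
\item[(b)] An efficient observer who is given $U$ distinguishes polynomially many output strings of $U\ket{0^n}$ from uniform strings with inverse-polynomial advantage.
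\item[(c)] There is a polynomial $q$ such that, for every even $m\le n$, a circuit of size $q(n)$ performs postselection with $F_m\ge1/q(n)$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:tests} defines the propagated tests and states the properties of random circuits that we need. Section~\ref{sec:force} constructs the algorithm and proves Theorem~\ref{thm:main}. Section~\ref{sec:cons} proves Theorems~\ref{thm:back} and \ref{thm:equiv}, applies them to general monitored dynamics with a randomized readout, and describes their limitations. The appendices contain the second-moment estimates and the gate count.

\section{Propagating a test backwards}\label{sec:tests}

Throughout the proof of Theorem~\ref{thm:main} we draw $y$ \emph{uniformly} and independently of $U$. The Born weights will reappear at the end. Intervals of sites are always intersected with $\{1,\dots,n\}$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, and we set
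\begin{equation}
N=n+h,\qquad \tau=\frac{\delta}{7N}.
\end{equation}

\subsection{Revealing the circuit in steps}

For an even integer $\mu\ge2$, which may exceed $n$, define the wedge of gates
\begin{equation}
\Delta_\mu=\{(x,s):x+2s\le\mu+1\}.
\label{eq:wedge}
\end{equation}
If a gate lies in $\Delta_\mu$, so does every later gate that shares a qubit with it. The wedge can therefore be applied after all the other gates. Its product $V_\mu$ acts on the first $n_\mu=\min(\mu,n)$ sites, and $V_\mu=U$ for $\mu\ge n+2h$.

Let $\ell\le k$ be even integers, to be fixed by Lemma~\ref{lem:props}, and put
\begin{equation}
m_i=m+(N-i)k,\qquad L_i=(m_i-2\ell,\,m_i],\qquad i=0,\dots,N.
\end{equation}
We call $L_i$ the \emph{edge}. Since we will have $m\geq2\ell$, the first wedge contains every gate and $L_0$ is empty.

Step $i$ applies the product $D_i$ of the gates in $\Delta_{m_i}\setminus\Delta_{m_{i+1}}$, and then projects the sites $(m_{i+1},m_i]$ onto their entries of $y$. Its rescaled Kraus operator is
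\begin{equation}
J_i=2^{(n_{m_i}-n_{m_{i+1}})/2}\,\big(I\otimes\bra{y_{(m_{i+1},m_i]}}\big)D_i .
\end{equation}
Let $\mathcal F_i$ denote the data revealed before step $i$, namely the gates outside $\Delta_{m_i}$ and the entries of $y$ beyond $m_i$. Then $J_i$ is independent of $\mathcal F_i$, and $\E J_i^\dagger J_i=I$. The vectors $\ket{\chi_i}=J_{i-1}\cdots J_0\ket\psi$ satisfy
\begin{equation}
\E\|\chi_i\|^2=1,\qquad V_m\ket{\chi_N}=\sqrt{2^{n-m}p_y}\,\ket{\psi_y}.
\label{eq:chi}
\end{equation}

At stage $i$, an observer could finish the circuit with fresh random gates, measure the remaining sites beyond $b$, and apply the test. This defines the operator
\begin{equation}
W_i=\E\Big[V_{m_i}^\dagger\Big(\sum_{z'}A(U,z'y_{>m_i})\otimes\ket{z'}\bra{z'}\Big)V_{m_i}\,\Big|\,\mathcal F_i\Big],
\label{eq:W}
\end{equation}
where $z'$ runs over strings on $(b,m_i]$. It is a Hermitian contraction, and it can be block encoded with one call to the test. From the definition,
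\begin{equation}
\braket{\psi|W_0|\psi}=\epsilon,\qquad W_i=\E\big[J_i^\dagger W_{i+1}J_i\,\big|\,\mathcal F_i\big].
\label{eq:mart}
\end{equation}

\subsection{Three consequences of scrambling}

The randomness of the gates supplies three facts. The propagated tests have few large eigenvalues. Only outcomes near the edge reveal information about the state. Finally, each step leaves the new edge almost maximally mixed. The precise statements, proved in Appendix~\ref{app:props}, are as follows.

\begin{lemma}\label{lem:props}
Under the hypotheses of Theorem~\ref{thm:main}, there are $r=2^{O(\Lambda)}$ and even integers $2\le\ell\le k=O(\Lambda)$, with $2\ell\le m$, such that the following hold for all $i<N$ and all unit vectors $u,u'$.
\begin{enumerate}
\item[(i)] For every value of the data $\mathcal F_i$, at most $r$ eigenvalues of $W_i$ exceed $\tau$ in modulus.
\item[(ii)] We have $J_i^\dagger J_i=G_i^{\rm near}+G_i^{\rm far}$, where $G_i^{\rm near}\succeq0$ acts only on $L_i$ and has normalized trace one, and
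\begin{equation}
\E|\braket{u|G_i^{\rm far}|u'}|^2\le(\tau^4/r)^2 .
\end{equation}
\item[(iii)] With the sum running over nonidentity Pauli strings on $L_{i+1}$,
\begin{equation}
\sum_{P\ne I}\E|\braket{u|J_i^\dagger PJ_i|u'}|^2\le\Big(\frac{\tau^6}{64^\ell\, r}\Big)^2 .
\end{equation}
\end{enumerate}
\end{lemma}

We will apply (ii) and (iii) through an elementary inequality. If $R$ is fixed and the operators $O_\alpha$ are random, a singular value decomposition of $R$ gives
\begin{equation}
\sum_\alpha\E\|R^\dagger O_\alpha R\|_2^2\le\|R\|_2^4\,\sup_{u,u'}\sum_\alpha\E|\braket{u|O_\alpha|u'}|^2 .
\label{eq:svd}
\end{equation}

\section{Forcing the measurement record}\label{sec:force}

\subsection{Construction}

We would like to apply $J_0,J_1,\dots$ in turn, but their norms can be as large as $2^{k/2}$. If $J_i$ were a contraction on the leading eigenspace of $W_i$, we could project onto that space and then apply $J_i$ by amplitude amplification. Properties (i) and (ii) show that $G_i^{\rm far}$ is negligible there. The obstacle is $G_i^{\rm near}$: too few gates act near the tip of the wedge to hide the state from the first few measurements.

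We resolve this with two filters. The first, $Q_i$, retains the leading eigenspace of $W_i$ and acts trivially on the edge. The second, $C_i$, comes from the preceding step and selects states whose edge is maximally mixed.

Let $\varphi(x)=\min(1,x/\tau^2)$ for $x\ge0$, and write $x_+=\max(x,0)$. Define
\begin{align}
\Pi_i&=\varphi\big((W_i^2-\tau^2)_+\big), &
Q_i&=\varphi\Big(\sum_P P\,\Pi_i^2P\Big),\label{eq:filters}\\
C_0&=I, & C_{i+1}&=\varphi\big(J_iQ_i^2J_i^\dagger\big),
\end{align}
where the sum runs over all Pauli strings on $L_i$. These operators lie between $0$ and $I$, and $\Pi_i,Q_i,C_i$ depend only on $\mathcal F_i$. Put
\begin{equation}
T_i=J_iQ_iC_i ,
\end{equation}
and let $\widehat T_i$ be obtained from $T_i$ by replacing each singular value $\lambda$ with $\min(\lambda,1)$. The algorithm applies a block encoding of the contraction
\begin{equation}
K=V_mW_N\,\widehat T_{N-1}\cdots\widehat T_0
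\label{eq:K}
\end{equation}
to $\ket\psi$, and outputs the $m$ remaining qubits.

Each $\widehat T_i$ is built from $W_i$, $W_{i-1}$, $J_i$ and $J_{i-1}$ alone. It makes no reference to earlier steps, so the costs of the steps add. Appendix~\ref{app:cost} shows that $K$ can be implemented to operator-norm error $\delta/7$ with $2^{O(\Lambda)}$ gates and calls.

We record some properties of the filters. Let $d_i\le4^\ell$ be the dimension of the edge. For any operator $X$,
\begin{equation}
\sum_PPXP=d_i\,I_{L_i}\otimes\Tr_{L_i}X .
\label{eq:twirl}
\end{equation}
By Lemma~\ref{lem:props}(i), $\Tr\Pi_i^2\le r$. Since $\varphi(x)^2\le x/\tau^2$, it follows that
\begin{equation}
Q_i=I_{L_i}\otimes Q_i',\qquad \Tr Q_i'^2\le d_i\,r/\tau^2 .
\label{eq:Qtrace}
\end{equation}
Next, $\Pi_i^2\preceq\sum_PP\Pi_i^2P$ and $x(1-\varphi(x))^2\le\tau^2$, so $\|\Pi_i(I-Q_i)\|\le\tau$. Together with $\|W_i(I-\Pi_i)\|\le\sqrt2\,\tau$, this gives
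\begin{equation}
\|W_i(I-Q_i)\|\le3\tau .
\label{eq:WQ}
\end{equation}
The same scalar inequality gives $\|(I-C_{i+1})J_iQ_i\|\le\tau$. Since $\widehat T_i$ is $J_iQ_i$ multiplied on the right by a contraction,
\begin{equation}
\|(I-C_{i+1})\widehat T_i\|\le\tau .
\label{eq:CT}
\end{equation}

\subsection{Each step is almost a contraction}

\begin{lemma}\label{lem:contr}
For every $i<N$, $\;\E\|T_i-\widehat T_i\|^2\le4\tau^2$.
\end{lemma}

\begin{proof}
Define $\kappa_i=\sum_{P\ne I}\|C_iPC_i\|$, with $P$ running over strings on $L_i$. This measures the failure of the Knill--Laflamme conditions \cite{KL} for erasure of the edge. We first show that
\begin{equation}
\E\kappa_i\le\tau^2 .
\label{eq:kappa}
\end{equation}
We have $\kappa_0=0$, because $L_0$ is empty. For the later steps, put $Y=J_iQ_i$. Since $\varphi(x)\le\sqrt x/\tau$, we can write $C_{i+1}=\varphi(YY^\dagger)=YR$ with $\|R\|\le1/\tau$. Hence $\|C_{i+1}PC_{i+1}\|\le\tau^{-2}\|Y^\dagger PY\|_2$. There are at most $16^\ell$ strings $P$, and $\|Q_i\|_2^2\le16^\ell r/\tau^2$ by Eq.~\eqref{eq:Qtrace}. Condition on $\mathcal F_i$, and apply Cauchy--Schwarz, Eq.~\eqref{eq:svd} and Lemma~\ref{lem:props}(iii):
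\begin{equation}
\E[\kappa_{i+1}\,|\,\mathcal F_i]\le\frac{4^\ell}{\tau^2}\cdot\frac{16^\ell r}{\tau^2}\cdot\frac{\tau^6}{64^\ell r}=\tau^2 .
\end{equation}

We now drop the index $i$ and split
\begin{equation}
T^\dagger T=CQ\,G^{\rm near}QC+CQ\,G^{\rm far}QC .
\end{equation}
The operators $Q$ and $G^{\rm near}$ act on disjoint sites, so $QG^{\rm near}Q\preceq G^{\rm near}$. Also $G^{\rm near}=I+\sum_{P\ne I}g_PP$ with $|g_P|\le1$, because it is positive and has normalized trace one. The first term therefore has norm at most $1+\kappa$.

For the second term we bound $\|QC\|_2$. The operator $\sum_PPC^2P$ has the same norm as the Gram matrix with blocks $CPP'C$. In each row and column of this matrix, the norms of the blocks sum to at most $1+\kappa$. Equation~\eqref{eq:twirl} then gives $\|\Tr_LC^2\|\le(1+\kappa)/d$, and so
\begin{equation}
\|QC\|_2^2=\Tr\big[Q'^2\,\Tr_LC^2\big]\le(1+\kappa)\,r/\tau^2 .
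\label{eq:cancel}
\end{equation}
By Eq.~\eqref{eq:svd} and Lemma~\ref{lem:props}(ii), the conditional mean of $\|CQG^{\rm far}QC\|_2$ given $\mathcal F_i$ is at most $(1+\kappa)\tau^2$. Finally,
\begin{equation}
\E\|T-\widehat T\|^2=\E(\|T\|-1)_+^2\le\E(\|T\|^2-1)_+\le\tau^2+(1+\tau^2)\tau^2\le4\tau^2 .
\end{equation}
\end{proof}

The cancellation of $d$ in Eq.~\eqref{eq:cancel} is what allows the parameters to be chosen consistently. Our bound on $G^{\rm far}$ decays more slowly with $\ell$ than $d$ grows, so an estimate based on the rank of either filter alone would fail.

\subsection{Conservation of the signal}

Let $\ket{v_0}=\ket\psi$ and $\ket{v_{i+1}}=\widehat T_i\ket{v_i}$. These vectors have norm at most one, and they need not be close to the true vectors $\ket{\chi_i}$. The quantity that we can control is
\begin{equation}
a_i=\E\braket{\chi_i|W_i|v_i},\qquad a_0=\epsilon .
\end{equation}
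In $a_{i+1}=\E\braket{\chi_{i+1}|W_{i+1}\widehat T_i|v_i}$, replace $\widehat T_i$ by $T_i$. By Cauchy--Schwarz, Eq.~\eqref{eq:chi} and Lemma~\ref{lem:contr}, this changes the value by at most $2\tau$. Since $\chi_i$, $v_i$, $Q_i$ and $C_i$ depend only on $\mathcal F_i$, Eq.~\eqref{eq:mart} turns the result into
\begin{equation}
\E\braket{\chi_i|J_i^\dagger W_{i+1}J_i\,Q_iC_i|v_i}=\E\braket{\chi_i|W_iQ_iC_i|v_i}.
\end{equation}
Removing $Q_i$ costs at most $3\tau$ by Eq.~\eqref{eq:WQ}. Removing $C_i$ then costs at most $\tau$ by Eq.~\eqref{eq:CT}, or nothing if $i=0$. Thus $|a_{i+1}-a_i|\le6\tau$, and $|a_N-\epsilon|\le6\delta/7$.

Let $\widetilde K$ be the contraction that is actually implemented, so that $\|\widetilde K-K\|\le\delta/7$. Equations~\eqref{eq:chi} and \eqref{eq:K} give
\begin{equation}
\Big|\,\E\Big[\sqrt{2^{n-m}p_y}\,\braket{\psi_y|\widetilde K|\psi}\Big]-\epsilon\,\Big|\le\delta .
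\label{eq:overlap}
\end{equation}
The output state satisfies $\sigma_{U,y}\succeq\widetilde K\ket\psi\bra\psi\widetilde K^\dagger$, whatever happens in the other blocks of the encoding. Recalling that $y$ is uniform under $\E$, we obtain
\begin{equation}
F_m\ge\E\Big[2^{n-m}p_y\,|\braket{\psi_y|\widetilde K|\psi}|^2\Big]\ge(\epsilon-\delta)^2 .
\end{equation}
This proves Theorem~\ref{thm:main}. \hfill$\square$

\section{Consequences and limitations}\label{sec:cons}

\subsection{Preparing the input state}

To prove Theorem~\ref{thm:back}, let $m$ be the smallest even integer that is at least $c\Lambda$. If $m>n$, the maximally mixed state already has the required fidelity. Otherwise, sample $U$ and a uniform $y$, and apply the block encoding of $\widetilde K^\dagger$ to the maximally mixed state on $m$ qubits. The output satisfies $\sigma\succeq2^{-m}\,\E\widetilde K^\dagger\widetilde K$. Since $\E[2^{n-m}p_y]=1$, Eq.~\eqref{eq:overlap} and Cauchy--Schwarz give
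\begin{equation}
\braket{\psi|\sigma|\psi}\ge2^{-m}\,\E\|\widetilde K\psi\|^2\ge2^{-m}(\epsilon-\delta)^2\ge2^{-m}\delta^2=2^{-O(\Lambda)} .
\end{equation}
This proves Theorem~\ref{thm:back}. \hfill$\square$

\subsection{Equivalence of the three tasks}

We first reduce many samples to one. Suppose that the observer in Theorem~\ref{thm:equiv}(a) uses $M$ samples and has advantage $\alpha>0$. Given $U$, we can generate samples of either ensemble by running the circuit and, where needed, replacing the kept qubits by $I/2^b$. Place a single challenge sample at a uniformly random position, with true samples before it and structureless samples after it. The differences telescope, so the resulting circuit has advantage $\alpha/M$. Its acceptance operator provides an efficient test with signal $\epsilon=\alpha/2M$.

\textit{(a) implies (c).---}Take $\delta=\epsilon/2$. Then $\Lambda=O(\log n)$, so $h\ge c\Lambda$ for large $n$. Theorem~\ref{thm:main} covers $m\ge c\Lambda$. For smaller $m$, the maximally mixed state has inverse-polynomial fidelity.

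\textit{(c) implies (a).---}Choose an even $b=O(\log n)$ with $2^b\ge2q(n)$. Prepare the postselected state for $m=b$ and compare it with the sample by a swap test. The advantage is $(F_b-2^{-b})/2\ge1/(4q(n))$.

\textit{(b) implies (a).---}By Eq.~\eqref{eq:flat} below, the record on the last $n-b$ sites has mean total variation distance $O(\sqrt n\,(4/5)^{b/2})$ from uniform. If the observer uses $M$ strings and has advantage $\alpha$, choose an even $b=O(\log n)$ that makes this distance at most $\alpha/2M$. Measuring the kept qubits turns true samples into output strings of the circuit, and turns structureless samples into nearly uniform strings. An advantage of $\alpha/2$ remains.

\textit{(a) implies (b).---}Start from the single-sample test $A$, with signal $\epsilon$. We are given $U$ and a string $(e,z)$, where $e$ has $b$ bits. Form $U'$ by resampling the last-layer gates on the first $b$ sites. The conditional states of $U'$ are mapped to those of $U$ by a product $\bigotimes_jg_j$ of two-qubit unitaries. Given $U'$ and $z$, the $g_j$ are independent 2-designs. If the string came from the circuit, then
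\begin{equation}
\widehat\rho=\bigotimes_{j=1}^{b/2}\big(5\,g_j^\dagger\ket{e_j}\bra{e_j}g_j-I\big)
\end{equation}
is an unbiased shadow estimator \cite{HKP} of the conditional state of $U'$, where $e_j$ is the $j$th pair of bits. Thus $\Tr[A(U',z)\widehat\rho]$ has mean $\epsilon$. For uniform strings its mean is zero, because $A$ is traceless. The operator $7^{-b/2}\widehat\rho$ has trace norm one, and is a signed mixture of products of known two-qubit states. Sampling from this mixture and performing a Hadamard test of $A$ gives advantage $\epsilon/(2\cdot7^{b/2})$. This completes the proof of Theorem~\ref{thm:equiv}. \hfill$\square$

Reference~\cite{McGinley} compares with the average conditional state instead of $I/2^b$. In the regime of Theorem~\ref{thm:equiv} these two states are superpolynomially close on average, by Eq.~\eqref{eq:avg} below. The theorem therefore holds with either choice.

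\subsection{General monitored dynamics with a randomized readout}

Since the input state is arbitrary, it can be the output of an earlier monitored evolution. The circuit $U$ then plays the role of a readout, as in shadow tomography with shallow circuits \cite{Bertoni}.

\begin{corollary*}
Let an efficient quantum process output a record $w$ and a pure $n$-qubit state $\ket{\psi_w}$. Follow it by a random brickwork circuit of polynomially bounded depth $\omega(\log n)$, and measure all but the first $b=O(\log n)$ qubits. Suppose that an efficient observer, who sees all gates and records from polynomially many runs, distinguishes the kept qubits from maximally mixed ones with inverse-polynomial advantage. Then an efficient circuit prepares $\ket{\psi_w}$ from $w$ alone with inverse-polynomial average fidelity.
\end{corollary*}

\begin{proof}
The reduction to one sample gives tests $A_w$ whose signals have mean $\epsilon\ge1/\poly(n)$. Each signal is at most one. With probability at least $\epsilon/2$ over $w$, the signal is therefore at least $\epsilon/2$. Apply Theorem~\ref{thm:back} to $A_w$ with $\delta=\epsilon/4$.
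\end{proof}

For this readout, the corollary shows that detection requires a simulation, as proposed in Ref.~\cite{McGinley}, with no symmetry restriction on the observer. The simulation in question is a quantum preparation of the whole many-body state, with inverse-polynomial fidelity.

Processes for which such a preparation is infeasible are called state puzzles. Khurana and Tomer \cite[Theorem 1.5]{KhuranaTomer} proved that they exist if and only if one-way puzzles exist. By the corollary, every state puzzle followed by this readout has a pure-state ensemble that all efficient observers find structureless.

\subsection{Limitations}

Some lower bound on the depth is necessary in Theorem~\ref{thm:back}. Take $b=2$, and let $A$ be the normalized partial trace of $UZ_1U^\dagger$ onto the kept qubits. Averaging gives $W_0=\beta Z_1$, where $\beta$ is the mean Pauli weight of $UZ_1U^\dagger$ on those qubits. A string on site 1 stays there with probability $1/5$ at each gate that it meets, so $\beta\ge5^{-h}$. Every state whose first qubit is $\ket0$ thus has signal at least $5^{-h}$, and no single output can have fidelity above $2^{1-n}$ with all of them. The dependence of the depth on $\log(1/\delta)$ therefore cannot be removed.

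The signal in our theorems is averaged over ideal circuits, and the algorithm evaluates the test on circuits and records other than those seen in the experiment. A predictor fitted to one fixed circuit is covered only if the fitting procedure is included in the test. The polynomial overhead has a large degree, which we have not tried to reduce.

Finally, we have not proved that the tasks in Theorem~\ref{thm:equiv} are hard. For Clifford gates all three are easy. For Haar gates, we have not derived their hardness from the usual conjectures about output probabilities, and we have not shown that a weak signal gives postselection with fidelity close to one.

\section{Conclusion and outlook}

We have shown how to turn a few-qubit signal in the projected ensemble of a one-dimensional random circuit into an algorithm that prepares many-body conditional states for prescribed records. Postselection-free protocols remain valuable, since they move work from the experiment to the subsequent analysis. In this setting, however, they cannot run in polynomial time unless postselection with inverse-polynomial fidelity can as well.

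The geometry of the circuit enters the argument only through Lemma~\ref{lem:props}. In higher dimensions the boundary of the measured region is extended, and an analogue of the edge filter would have to treat it piece by piece. The same difficulty arises for hybrid circuits at a finite measurement rate. There, it would be interesting to know whether an efficient decoder for the volume-law phase could be converted into postselection in the same way. A second question is whether the fidelity in Theorem~\ref{thm:equiv}(c) can be amplified within the ensemble of Haar-random circuits. That would be a step towards basing the hardness of observing their projected ensembles, and of distinguishing their samples from uniform, on standard conjectures.

\appendix

\section{Domain-wall estimate}\label{app:walls}

Fix a wedge $\Delta_\mu$ and a Hermitian operator $X$ on its $n_\mu$ sites, with $\|X\|_1\le1$. For even $j\ge0$ define
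\begin{equation}
\Gamma_j=\sum_{S\subseteq(j,\mu]}\E\big(\Tr[V_\mu XV_\mu^\dagger Z_S]\big)^2,\qquad Z_S=\prod_{x\in S}Z_x .
\end{equation}

\begin{lemma}\label{lem:walls}
There is an absolute constant $c_0\ge1$ with the following property. Put $\gamma(t)=c_0n(4/5)^t$. Suppose that $n(4/5)^{h-1}\le1$, that $1\le t\le h-1$, and that $i\le j\le\mu-3t$ are even. Then
\begin{align}
\Gamma_i-\Gamma_j&\le\gamma(t)\qquad\text{if } i\ge t,\label{eq:wa}\\
\Gamma_0-\Gamma_j&\le\gamma(t)+c_04^t\Tr X^2 .\label{eq:wb}
\end{align}
\end{lemma}

\begin{proof}
We treat both claims together, with $i=0$ in the second. We may assume $i<n_\mu$, since otherwise the difference vanishes.

\textit{A Markov chain.} For a set $B$ of sites, let $\mathbb S_B$ be $2^{|B|}$ times the operator that swaps $B$ between two replicas. For a random gate $g$ and a two-qubit Pauli string $P\neq I$, the 2-design property gives
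\begin{equation}
\E(g^\dagger Pg)^{\otimes2}=(\mathbb S_{\rm pair}-I)/15 .
\label{eq:pauli}
\end{equation}
Averaging over a gate therefore sends $\sum_{S\subseteq{\rm pair}}Z_S^{\otimes2}$ to $\frac45I+\frac15\mathbb S_{\rm pair}$. It sends $\mathbb S_{\{x\}}$, for either site $x$ of the pair, to the same operator, and it fixes $I$ and $\mathbb S_{\rm pair}$.

These rules define a Markov chain on sets of occupied sites. After layer 1, each pair in $(i,\mu]$ is occupied independently with probability $1/5$, and all other sites are empty. We then process the wedge gates in layers $2,\dots,h$. Each gate replaces both occupations by their OR with probability $1/5$, and by their AND otherwise. If $B$ is the final set and $X_B$ is the partial trace of $X$ onto $B$, then
\begin{equation}
\Gamma_i=\E\big[2^{|B|}\Tr X_B^2\big],\qquad 0\le\Tr X_B^2\le1 .
\end{equation}
Define the \emph{weight} of a history to be its probability multiplied by $2^{|B|}$.

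\textit{Walls.} A wall sits on bond $x$ when sites $x$ and $x+1$ differ. After layer 1 all walls are on even bonds. In layer $s$, a wall at $x\equiv s\pmod2$ moves to $x\pm1$ if $(x,s)\in\Delta_\mu$. Otherwise it \emph{freezes}, and by Eq.~\eqref{eq:wedge} no deeper wedge gate touches either of its sites. Walls that remain after layer $h$ also count as frozen. Two walls that arrive at the same bond annihilate, and a wall that reaches an end of the chain exits. The weight of a history is
\begin{equation}
(4/5)^{(n_\mu-i)/2}\,(2/5)^{\text{number of moves}} .
\label{eq:weight}
\end{equation}

Call a wall \emph{free} if it freezes or exits, and \emph{long} if it is free and makes at least $t$ moves. Following Ref.~\cite{Dalzell}, we separate the free walls from the others. A history is determined by its wall paths and the initial occupation of site 1. Deleting the free walls, and taking site 1 to be initially empty, leaves a valid history that ends with $B=\emptyset$. The weights of such histories are probabilities, so they sum to at most one.

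The possible paths of a free wall that starts at $x$ form a prefix-free set of sequences of left and right moves. With a factor $2/5$ per move, those with at least $u$ moves have total weight at most $(4/5)^u$. Exiting takes at least $\min(x,n-x)$ moves, and surviving all layers takes $h-1$. A wall that freezes at the boundary of the wedge, at bond $x'$ after $u$ moves, has $x'+2(u+2)>\mu+1$. Hence
\begin{equation}
x'\ge\mu-2-2u,\qquad x\ge\mu-2-3u .
\label{eq:freeze}
\end{equation}
The total weight $\omega_x$ of free paths from $x$ therefore obeys
\begin{equation}
\omega_x\le(4/5)^x+(4/5)^{n-x}+(4/5)^{h-1}+(4/5)^{(\mu-2-x)/3}.
\end{equation}
Its sum over the starting bonds $2\le x\le n_\mu-2$ is bounded by an absolute constant. Choose $c_0$ to be an absolute upper bound on $2\prod_x(1+\omega_x)$. Since Eq.~\eqref{eq:weight} factorizes over walls, all histories together have weight at most $c_0$. Those with a long wall have weight at most $c_0n(4/5)^t=\gamma(t)$.

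\textit{Coupling.} Run the chains for $i$ and $j$ with the same initial occupations on $(j,\mu]$ and the same choice of OR or AND at each gate. The first occupied set always contains the second. If the final sets are $B$ and $B'$, then
\begin{equation}
\Gamma_i-\Gamma_j\le\E\big[2^{|B|}\Tr X_B^2\;\mathbf 1(B\ne B')\big].
\label{eq:couple}
\end{equation}
Histories of the first chain with a long wall contribute at most $\gamma(t)$. Consider a history with no long wall and with $B\ne B'$.

Tracing a disagreement backwards gives sites $\xi_1,\dots,\xi_h$ with three properties. First, $\xi_1\le j$. Second, $\xi_s$ is occupied in the first chain after layer $s$. Third, $\xi_{s-1}$ and $\xi_s$ either coincide or share a wedge gate in layer $s$.

A wall to the right of this path, meaning $x\ge\xi_{s-1}$ before layer $s$, stays to its right. If the wall moves and $x=\xi_{s-1}$, both outputs of its gate are occupied, so it moves to $x+1\ge\xi_s$. If it moves and $x>\xi_{s-1}$, then $\xi_s\le x-1$, because gates in one layer are disjoint. If it is frozen, no gate can carry the path across its bond.

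Every frozen wall made at most $t-1<h-1$ moves. By Eq.~\eqref{eq:freeze}, it started at a bond $x>\mu-3t\ge j$ and ended at a bond $x'\ge\mu-2t$. All frozen walls thus lie to the right of the occupied site $\xi_h$. It follows that $B$ contains site 1, and then that it contains every site up to $\min(\mu-2t,n)$.

If $i\ge t$, site 1 was initially empty, so some wall exited on the left. That wall made at least $i\ge t$ moves, contrary to assumption. This proves Eq.~\eqref{eq:wa}. If $i=0$, the complement of $B$ has at most $2t$ sites, and so $\Tr X_B^2\le4^t\Tr X^2$. These histories contribute at most $c_04^t\Tr X^2$ to Eq.~\eqref{eq:couple}, which proves Eq.~\eqref{eq:wb}.
\end{proof}

Two further estimates were used in Section~\ref{sec:cons}. Take $X=\ket\psi\bra\psi$ and $\mu$ large enough that $V_\mu=U$ and $\mu\geq n+3b$. For $b\le h-1$, Parseval's identity and Eq.~\eqref{eq:wa} with $i=t=b$ and $j=n$ give
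\begin{equation}
\E\Big(\sum_z|p_z-2^{b-n}|\Big)^2\le\Gamma_b-\Gamma_n\le\gamma(b).
\label{eq:flat}
\end{equation}
Next, let $\bar\rho$ be the reduced state of the first $b$ sites of $U\ket\psi$. The same chain, started from the set $\{1,\dots,b\}$, computes $2^b\,\E\Tr\bar\rho^2$. There is a single wall, and a history with $u$ moves has weight $2^b(2/5)^u$. Histories in which the wall exits on the left contribute at most one. Every other history has at least $\min(h-1,n-b)$ moves. Hence
\begin{equation}
\E\|\bar\rho-I/2^b\|_1^2\le2^b\,\E\Tr\bar\rho^2-1\le2^b(4/5)^{\min(h-1,\,n-b)} .
\label{eq:avg}
\end{equation}

\section{Proof of Lemma~\ref{lem:props}}\label{app:props}

Choose successively the smallest positive integers $t_1\le t_2\le t_3$ that satisfy the inequalities below, and define $r$, $\ell$ and $k$ alongside them:
\begin{align}
5^{b/2}\gamma(t_1)&\le\tau^2/2, & r&=2c_05^{b/2}4^{t_1}/\tau^2,\\
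\sqrt{2\gamma(t_2)}&\le\tau^4/r, & \ell&=4t_2,\\
\sqrt{2\gamma(t_3)}&\le\tau^6/(320^\ell r), & k&=4t_3 .
\end{align}
Each of $t_1,t_2,t_3$ is $O(\Lambda)$, with constants that do not involve $c$. We choose $c$ so that $h>t_3$ and $m\ge b+3\ell+3t_3$. The hypotheses of Lemma~\ref{lem:walls} then hold in each application below.

Write $\mu=m_i$, $\nu=m_{i+1}=\mu-k$ and $X^V=V_\mu XV_\mu^\dagger$. By Eq.~\eqref{eq:pauli}, $\E(\Tr[X^VP])^2$ depends only on the set of last-layer pairs on which $P$ is nontrivial. Each pair carries 15 nontrivial Pauli strings, of which 3 are products of $Z$. For even $j'\le j\le\mu$ we therefore have
\begin{equation}
\sum_{\substack{P\ne I\\ \text{on }(j',j]}}\ \sum_{S\subseteq(j,\mu]}\E\big(\Tr[X^VPZ_S]\big)^2\le5^{(j-j')/2}\,(\Gamma_{j'}-\Gamma_j).
\label{eq:five}
\end{equation}
We will also apply our bounds to $X=\ket{u'}\bra u$. Splitting it into Hermitian and anti-Hermitian parts, each of trace norm at most one, costs a factor of two.

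\textit{Property (i).} Expand the test as $A=\sum_{P\ne I}\alpha_PP$, where $\sum_P\alpha_P^2\le1$. Write the sum over $z'$ in Eq.~\eqref{eq:W} as a uniform average, using $2^{n_\mu-b}\ket{z'}\bra{z'}=\sum_S(-1)^{z'\cdot S}Z_S$. For Hermitian $X$ with $\|X\|_1\le1$, Cauchy--Schwarz, Parseval's identity and Eqs.~\eqref{eq:five} and \eqref{eq:wb} give
\begin{equation}
(\Tr[XW_i])^2\le5^{b/2}(\Gamma_0-\Gamma_b)\le\frac{\tau^2}2\big(1+r\Tr X^2\big).
\end{equation}
Suppose that $W_i$ has $R\geq1$ eigenvalues of modulus greater than $\tau$. Let $X$ be $1/R$ times the sum of the corresponding rank-one projectors, each multiplied by the sign of its eigenvalue. Then $\Tr[XW_i]>\tau$ and $\Tr X^2=1/R$, so $R\le r$.

\textit{Property (ii).} Since $V_\nu$ does not act on the sites measured in step $i$,
\begin{equation}
J_i^\dagger J_i=\sum_{S\subseteq(\nu,\mu]}(-1)^{y\cdot S}\,V_\mu^\dagger Z_SV_\mu .
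\end{equation}
Let $G_i^{\rm near}$ be the sum over $S\subseteq(\mu-\ell,\mu]$. It is a positive multiple of a projector and has normalized trace one. Under backward evolution its support grows by at most one site per layer, so a gate $(x,s)$ that touches it has $x\ge\mu-\ell+1-s$. Such a gate lies in $\Delta_\mu$ only if $s\le\ell$. The support therefore stays within $L_i$. Averaging the remaining terms over $y$ and using Eq.~\eqref{eq:wa} for $\Gamma_\nu-\Gamma_{\mu-\ell}$ gives
\begin{equation}
\E|\braket{u|G_i^{\rm far}|u'}|^2\le2\gamma(t_2)\le(\tau^4/r)^2 .
\end{equation}

\textit{Property (iii).} Evolve a Pauli string $P$ on $L_{i+1}$ forwards through $V_\nu$. Its support can leave $L_{i+1}$ only through a gate on the bond $\nu-2\ell$, and any such gate in $\Delta_\nu$ has $s\le\ell$. Thus $V_\nu PV_\nu^\dagger$ is supported on $(\nu-3\ell,\nu]$. For $P\ne I$ these operators are traceless, and they are orthonormal in the normalized Hilbert--Schmidt inner product. With $X=\ket{u'}\bra u$, Bessel's inequality gives
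\begin{equation}
\sum_{\substack{P\ne I\\ \text{on }L_{i+1}}}\big|\Tr[J_iXJ_i^\dagger P]\big|^2\le\sum_{\substack{P\ne I\\ \text{on }(\nu-3\ell,\nu]}}\big|\Tr[V_\nu J_iXJ_i^\dagger V_\nu^\dagger P]\big|^2 .
\end{equation}
The trace on the right equals $\sum_{S\subseteq(\nu,\mu]}(-1)^{y\cdot S}\Tr[X^VPZ_S]$. Average over $y$ and the gates, and apply Eq.~\eqref{eq:five}, followed by Eq.~\eqref{eq:wa} for $\Gamma_{\nu-3\ell}-\Gamma_\nu$. The result is at most
\begin{equation}
2\cdot5^{3\ell/2}\gamma(t_3)\le25^\ell\Big(\frac{\tau^6}{320^\ell r}\Big)^2=\Big(\frac{\tau^6}{64^\ell r}\Big)^2 .
\end{equation}
This completes the proof. \hfill$\square$

\section{Cost of the algorithm}\label{app:cost}

Call a contraction \emph{available} if, for every $\eta>0$, it can be block encoded to error $\eta$ using $\poly(2^\Lambda,1/\eta)$ gates and calls to the test. Adjoints, products of a bounded number of factors, and efficiently sampled averages of available contractions are available.

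We use two results of Ref.~\cite{GSLW}, namely Corollary 18 and Lemma 22 of the arXiv version. Let $f$ be a real polynomial of degree $D$ and definite parity, with $|f|\le1$ on $[-1,1]$. First, $f$ can be applied to the singular values of a block-encoded contraction with $O(D)$ uses of the encoding and polynomial overhead. Second, an operator-norm error $\eta$ in that contraction changes the result by at most $4D\sqrt\eta$.

By Jackson's theorem, a bounded function on $[-1,1]$ with Lipschitz constant $\lambda$ is approximated to error $\eta$ by a polynomial of degree $O(\lambda/\eta)$. The polynomial can be symmetrized and rescaled. Availability is therefore preserved by any even or odd function that is bounded by one and has Lipschitz constant $2^{O(\Lambda)}$.

The operator $2^{-k/2}J_i$ is available. So is $W_i$, since Eq.~\eqref{eq:W} is an average of unitary conjugates of the controlled test. The remaining operators are obtained in four stages.
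\begin{enumerate}
\item $\Pi_i$ is the function $\varphi((x^2-\tau^2)_+)$ of $W_i$.
\item $Q_i$ is the function $\varphi(d_i^2|x|)$ of the average $d_i^{-2}\sum_PP\Pi_i^2P$.
\item $C_{i+1}$ is the function $\varphi(2^k|x|)$ of $2^{-k}J_iQ_i^2J_i^\dagger$.
\item $\widehat T_i$ is the odd function $\mathrm{sgn}(x)\min(1,2^{k/2}|x|)$ applied to the singular values of $2^{-k/2}J_iQ_iC_i$.
\end{enumerate}
All four Lipschitz constants are $2^{O(\Lambda)}$, and the transformations are nested at most four deep for every $i$. Each $\widehat T_i$ is therefore available, with a polynomial that does not depend on $i$. Implement each of the $N+2$ factors in Eq.~\eqref{eq:K} to error $\delta/[7(N+2)]$, using fresh ancillas. All factors are contractions, so the errors add. This gives $\|\widetilde K-K\|\le\delta/7$ at total cost $2^{O(\Lambda)}$.

\end{document}
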